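# Oracle inequalities for multi-weighting: counterexamples and near-optimal constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal multi-weighted step-up procedure of Roquain and van de Wiel uses, at each rejection volume, the weights maximizing the power at that volume. They conjectured that its power is at least $1-C$ times that of the best fixed weighting, minus a remainder $\varepsilon$. We study which constants are possible uniformly in the number $m$ of tests and in the alternatives. The $p$-values are independent, the alternative distribution functions are smooth and strictly concave, and the procedure is used without its FDR correction.

With a fixed set of $m_1$ false nulls, the optimal procedure can make $O(\sqrt{m_1})$ true discoveries on average while a fixed weighting finds a positive fraction of the false nulls. We prove that this square root is the worst possible. In a random effects model with null probability $\pi_0\in(0,1)$ and level $\alpha$, the infimum of the $C$ compatible with a bounded $\varepsilon$ lies between $q=(1-\pi_0)/(1-\alpha\pi_0)$ and $4q/3$. The lower bound holds even for $\varepsilon=o(m)$ and against the unweighted Benjamini–Hochberg procedure. For one-sided Gaussian alternatives in the random effects model, every $C>0$ is possible, uniformly over the means.

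## 1 Introduction

### 1.1 Generalities

The linear step-up procedure (**LSU**) of Benjamini and Hochberg [1] controls the false discovery rate (FDR) under independence. This remains true when the $p$-values are divided by deterministic weights with average one [6], so the weights can be chosen for power. For a procedure with deterministic thresholds, the best weights solve a concave maximization problem [10, 12]. For a step-up procedure the difficulty is that the thresholds depend on the random number of rejections.

Roquain and van de Wiel [8, 9] proposed to solve the deterministic problem for every possible rejection volume $r$. The solutions form the columns of the *optimal weight matrix* $\mathbf W^*$, and the multi-weighted procedure $\mathbf{LSU}(\mathbf W^*)$ uses column $r$ when it tries to make $r$ rejections.

### 1.2 The oracle inequality problem

Let $\mathrm{Pow}$ denote the expected number of true discoveries. Section 8.2 of [8] conjectures that

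$$\mathrm{Pow}(\mathbf W^*)\ \ge\ (1-C)\max_{\mathbf w}\mathrm{Pow}(\mathbf w)-\varepsilon, \tag{1}$$

where the maximum runs over fixed weight vectors. The constants there may depend on the parameters, and an informal argument in a two-cluster model suggests that both can be dropped asymptotically.

The results known to us need a margin. Theorem 4.2 of [9] is a finite-sample inequality whose remainder depends on how sharply the mean rejection curve crosses the diagonal. Theorem 4.3 of [9] gives asymptotic optimality when such margins stay positive in the limit. Durand [3] proves the asymptotic optimality of data-driven multi-weights for a fixed number of groups, with fixed alternatives and a level above the critical level of Chi [2]. He also shows numerically that unequal null proportions can make weighting by maximization of rejections less powerful than **LSU**. That effect is absent from our random effects model, where all hypotheses have the same null probability.

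These results leave open whether the margin is needed, and what is true without it.

### 1.3 Contributions of the paper

We consider (1) with constants that depend neither on $m$ nor on the alternatives, under independence and the regularity assumptions of [8].

First, we show that the margin is needed. In the fixed effects model, the ratio of the two powers can tend to zero (Theorem 3.1). In the random effects model, every $C<q$ forces $\varepsilon$ to be of order $m$ (Corollary 3.3). The cause is a variance effect. The matrix $\mathbf W^*$ maximizes the mean number of $p$-values below the thresholds, but it can reduce the fluctuations of this number. Near the critical level, a step-up procedure owes its discoveries to these fluctuations.

Second, we prove converses which require no margin and which hold against every deterministic weight matrix. In the fixed effects model, $\mathrm{Pow}(\mathbf W^*)$ is at least of the order of the square root of any competing power (Theorem 4.1). In the random effects model, (1) holds with a bounded $\varepsilon$ for every $C>1-(1-q)^{4/3}$. For upper tail probabilities we obtain the exact constant $1-q$ (Theorem 4.2). With Gaussian alternatives, any $C>0$ suffices (Theorem 4.3).

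Section 2 gives the definitions, Section 3 the counterexamples and Section 4 the oracle inequalities. Section 5 discusses their scope. The proofs are in Section 6, and two probabilistic lemmas are in the Appendix.

## 2 Preliminaries

### 2.1 Setting

We observe independent $p$-values $p_1,\dots,p_m$ and fix a level $\alpha\in(0,1)$. The $p$-value $p_i$ is uniform if the $i$-th null is true, and has c.d.f. $F_i$ otherwise. We put $F_i=1$ on $[1,\infty)$. Two models are considered.

- *Fixed effects.* The set $\mathcal H_1$ of false nulls is deterministic, with cardinality $m_1>\alpha m$. This inequality is the condition under which [8] defines $\mathbf W^*$. We put $I=\mathcal H_1$.
- *Random effects.* Each null is true with probability $\pi_0\in[0,1)$, independently across hypotheses. We put $\pi_1=1-\pi_0$ and $I=\{1,\dots,m\}$.

The family $(F_i)_{i\in I}$ is called *regular* if the following holds. Each $F_i$ is continuous with $F_i(0)=0$, and is twice differentiable and strictly concave on $(0,1)$. Moreover, its derivative $f_i$ has limits $f_i(0^+)$ and $f_i(1^-)$ that do not depend on $i$. This is the setting of Proposition 4.1 of [8].

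### 2.2 Multi-weighted procedures

A *weight matrix* is a deterministic nonnegative array $\mathbf W=(w_i(r))_{1\le i,r\le m}$ whose columns sum to $m$ and whose thresholds $\Delta_i(r)=\alpha r\,w_i(r)/m$ are nondecreasing in $r$. With $\Delta_i(0)=0$, let

$$N(r)=\sum_{i=1}^m\mathbf 1\{p_i\le\Delta_i(r)\},\qquad R=\max\{r\in\{0,\dots,m\}: N(r)\ge r\}.$$

The procedure $\mathbf{LSU}(\mathbf W)$ rejects the $R$ nulls with $p_i\le\Delta_i(R)$. We write $D(\mathbf W)$ for its number of true discoveries and $\mathrm{Pow}(\mathbf W)=\mathbb E D(\mathbf W)$. A weight vector $\mathbf w$ is identified with the matrix having all columns equal to $\mathbf w$. The vector $\mathbf 1$ gives the unweighted **LSU**.

### 2.3 The optimal weight matrix

For a regular family and a real $r\in(0,m]$, the sum $\sum_{i\in I}F_i(x_i)$ has a unique maximizer under the constraints $x_i\ge0$ and $\sum_{i\in I}x_i=\alpha r$. It is given by

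$$\Delta_i^*(r)=f_i^{-1}(y(r))\in(0,1),\qquad i\in I, \tag{2}$$

where $y(r)$ is determined by the constraint [8, Proposition 4.1 and Section 6.2]. We put $\Delta_i^*=0$ for $i\notin I$. These thresholds are continuous and nondecreasing in $r$. At integer volumes they define $\mathbf W^*$, whose $r$-th column is denoted by $\mathbf w^*(r)$.

**Remark 2.1** In the fixed effects model, a procedure whose weights vanish outside $\mathcal H_1$ is a procedure of the random effects model with $m_1$ hypotheses and $\pi_0=0$. Indeed, it makes at most $m_1$ rejections, and its thresholds on $\mathcal H_1$ sum to $\alpha r$. The optimal procedures of the two models correspond to each other.

## 3 Power loss of the optimal weight matrix

Below, $Z$ is a standard Gaussian variable and $B$ is a standard Brownian motion.

### 3.1 Fixed effects model

**Theorem 3.1** *Fix $\alpha\in(0,1)$ and $\lambda>0$, and consider any sequence of fixed effects models with $m_1\to\infty$. There are regular families such that, for $m_1$ large enough,*

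$$\mathrm{Pow}(\mathbf W^*)\le\frac{\sqrt{m_1}}{\lambda}+1,\qquad\text{while}\qquad \frac{\mathrm{Pow}(\mathbf w)}{m_1}\longrightarrow\mathbb E\Big[\frac{Z^2}{Z^2+\lambda^2}\Big].$$

*The limit holds both for the weight vector uniform on $\mathcal H_1$ and for $\mathbf w=\mathbf w^*(m_1)$.*

The proof is given in Section 6.2. Letting $\lambda$ tend to zero slowly, we obtain examples in which uniform weights on $\mathcal H_1$ find almost all the false nulls and $\mathbf W^*$ finds a vanishing fraction. Hence (1) fails for every $C<1$, even with $\varepsilon=o(m_1)$. The second choice of $\mathbf w$ shows that $\mathbf W^*$ need not adapt to the best of its own columns.

### 3.2 Random effects model

Put

$$q=\frac{\pi_1}{1-\alpha\pi_0},\qquad \theta=1-q=\frac{\pi_0(1-\alpha)}{1-\alpha\pi_0}. \tag{3}$$

**Theorem 3.2** *Fix $\alpha,\pi_0\in(0,1)$ and $\lambda>0$, and let $\tau=\inf\{u\ge\theta: B(u)\ge\lambda\}$. In the random effects model, there are regular families such that, as $m\to\infty$,*

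$$\frac{D(\mathbf W^*)}{\pi_1m}\rightsquigarrow\frac{\theta}{\tau},\qquad \frac{D(\mathbf w)}{\pi_1m}\rightsquigarrow\frac1{q+\tau},$$

*with convergence of the means. The second limit holds both for $\mathbf w=\mathbf 1$ and for $\mathbf w=\mathbf w^*(\lfloor qm\rfloor)$.*

We have $\theta/\tau\le1/(q+\tau)$, with strict inequality when $\tau>\theta$. The unweighted procedure is therefore asymptotically more powerful for every $\lambda$. Letting $\lambda$ grow gives the following lower bound.

**Corollary 3.3** *Fix $\alpha,\pi_0\in(0,1)$ and $C<q$. There is $c>0$ such that, for every large $m$, some regular family satisfies*

$$\mathrm{Pow}(\mathbf W^*)\le(1-C)\,\mathrm{Pow}(\mathbf 1)-cm .$$

Both results are proved in Section 6.2. The construction uses alternatives that are nearly equal and nearly linear up to saturation. Their tiny differences lead $\mathbf W^*$ to serve the hypotheses one after another. For $r\ll m$, the count $N(r)$ then has variance about $\theta r$, against about $r$ under uniform weights, and the means are almost the same.

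## 4 Oracle inequalities

### 4.1 Fixed effects model

**Theorem 4.1** *In the fixed effects model, for every regular family and every weight matrix $\mathbf W$,*

$$\mathrm{Pow}(\mathbf W^*)\ \ge\ \frac{1-\alpha}{540}\sqrt{\mathrm{Pow}(\mathbf W)}-1 .$$

The proof is given in Section 6.3. The numerical constant is not optimized. By Theorem 3.1, the square root cannot be replaced by a function of larger order.

### 4.2 Random effects model

Let $\kappa(\theta)=\max\{\theta^{4/3},\theta/2\}$.

**Theorem 4.2** *Consider the random effects model with fixed $\alpha,\pi_0\in(0,1)$, and let $\theta$ be given by (3).*

*(i) For every $C\in(1-\kappa(\theta),1)$ there is a finite $\varepsilon=\varepsilon(\alpha,\pi_0,C)$ such that, for every $m$, every regular family and every weight matrix $\mathbf W$,*

$$\mathrm{Pow}(\mathbf W^*)\ge(1-C)\,\mathrm{Pow}(\mathbf W)-\varepsilon. \tag{4}$$

*(ii) Take any sequence of regular families with $\mathrm{Pow}(\mathbf W^*)\to\infty$, and any weight matrices $\mathbf W$. Fix $t>0$ and $\theta'\in(0,\theta)$, and put $k=t\,\mathrm{Pow}(\mathbf W^*)$. Then*

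$$\mathbb P\big(D(\mathbf W^*)\ge\theta'k\big)\ \ge\ \min\big\{\mathbb P(D(\mathbf W)\ge k),\tfrac12\big\}-o(1).$$

*This statement is false for every $\theta'>\theta$, even with $\mathbf W=\mathbf 1$.*

The proof is given in Sections 6.4 and 6.5. Let $C^*$ be the infimum of the $C$ for which (1) holds with some $\varepsilon$ independent of $m$ and of the regular family. Corollary 3.3 and part (i) give

$$q\ \le\ C^*\ \le\ 1-\kappa(1-q)\ \le\ \tfrac43\,q .$$

For the values $\pi_0=0.7$ and $\alpha=0.05$ used in the simulations of [8], we get $0.31\le C^*\le0.40$.

### 4.3 Gaussian case

In the one-sided Gaussian case, $F_i(x)=\overline\Phi(\overline\Phi^{-1}(x)-\mu_i)$ with $\mu_i>0$, where $\overline\Phi=1-\Phi$ is the standard Gaussian tail. These families are regular, and the relative loss disappears.

**Theorem 4.3** *For every $\alpha,C\in(0,1)$ there is a finite $\varepsilon=\varepsilon(\alpha,C)$ such that (4) holds in the one-sided Gaussian random effects model, for every $m$, every $\pi_0\in[0,1)$, all positive means and every weight matrix.*

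The proof is given in Section 6.5. The means and $\pi_0$ may depend on $m$ arbitrarily. Thus $\mathbf W^*$ is asymptotically optimal in ratio whenever the best achievable power diverges, however slowly. By Remark 2.1, the result also holds in the fixed effects model against weights that vanish on the true nulls.

## 5 Discussions and conclusion

### 5.1 Discussion: scope of the results

The examples are near-critical: the initial slope of the idealized mean rejection curve is $1-O(m^{-1/2})$, and the alternatives depend on $m$. The limiting curve coincides with the diagonal on an interval. They therefore violate the margin condition of [9] and do not contradict its theorems.

The procedure $\mathbf{LSU}(\mathbf W^*)$ is the one appearing in the conjecture, and [8] modifies it to guarantee finite-sample FDR control. The modified step-up and step-down versions reject subsets of its rejections, so the upper bounds on power in Section 3 apply to them too. The competitors in Section 3 use fixed weights and do control the FDR [6]. The results of Section 4 concern only the unmodified procedure.

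### 5.2 Conclusion

Maximizing the power separately at each rejection volume can cost a square root in the fixed effects model. In the random effects model it can cost a fraction of order $q$, and with Gaussian alternatives this fraction vanishes. Two points remain open. We determine $C^*$ only within a factor $4/3$. The constants $\varepsilon$ in Theorems 4.2 and 4.3 come from a compactness argument and are not explicit.

## 6 Proofs

### 6.1 Real volumes and a limit theorem

We extend the thresholds to real $r\in[0,m]$ by (2) for $\mathbf W^*$ and by linear interpolation for other matrices. We keep them constant after $m$. They are then continuous and nondecreasing, with $\sum_i\Delta_i(r)=\alpha(r\wedge m)$. Since $N(r)\ge r$ implies $N(\lceil r\rceil)\ge\lceil r\rceil$, we have

$$R=\max\{r\in[0,\infty):N(r)\ge r\}.$$

The times $T_i=\inf\{r:p_i\le\Delta_i(r)\}$ are independent, and $N(r)=\sum_i\mathbf 1\{T_i\le r\}$. A star marks the quantities attached to $\mathbf W^*$.

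In the random effects model, put $\rho=1-\alpha\pi_0$ and

$$G_i(x)=\pi_0(x\wedge1)+\pi_1F_i(x),\qquad e_i=\max_{x\ge0}\{G_i(x)-x/\alpha\}\ge0,\qquad g_i(r)=G_i(\Delta_i(r)).$$

For constants $q\in(0,1)$ and $c>0$, consider the condition

$$G_i(x)\le q+c\,\{2e_i+x/\alpha-G_i(x)\}\qquad\text{for all }i\text{ and all }x\ge0. \tag{Q}$$

The term in braces is at least $e_i$. Whenever (Q) is assumed, $q$ denotes the constant in (Q), which need not be given by (3), and $\theta=1-q$.

For centered Gaussian processes, $X\preceq X'$ means that $\mathrm{Cov}\,X'-\mathrm{Cov}\,X$ is a positive semidefinite kernel.

**Lemma 6.1** *Consider a sequence of random effects models with continuous concave $F_i$ vanishing at $0$, a sequence of weight matrices, and real numbers $n\to\infty$ with $\sum_ie_i=o(n)$. Put*

$$\Lambda_n(t)=\frac{\mathbb EN(nt)}n,\qquad\Gamma_n(s,t)=\frac1n\sum_ig_i(ns)g_i(nt),\qquad X_n(t)=\frac{N(nt)-\mathbb EN(nt)}{\sqrt n}.$$

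*Every subsequence has a further subsequence along which the following holds.*

*(a) $\Lambda_n\to\Lambda$ and $\Gamma_n\to\Gamma$ locally uniformly. We have $\Lambda(0)=0$, and both $\Lambda(t)$ and $t-\Lambda(t)$ are nondecreasing. For the topology of locally uniform convergence, $X_n$ converges in law to a continuous centered Gaussian process $X$ with covariance $\Lambda(s\wedge t)-\Gamma(s,t)$.*

*(b) If (Q) holds with fixed constants and $\Lambda(b)=b$, then $\sqrt\theta B\preceq X\preceq B$ on $[0,b]$.*

**Proof.** (a) Each $G_i$ is concave and vanishes at $0$, so it is subadditive. For $r\le r'$,

$$0\le g_i(r')-g_i(r)\le G_i\big(\Delta_i(r')-\Delta_i(r)\big)\le e_i+\frac{\Delta_i(r')-\Delta_i(r)}\alpha .$$

Hence $0\le\Lambda_n(t')-\Lambda_n(t)\le t'-t+o(1)$, uniformly in $t\le t'$. The same bound holds for $\Gamma_n$ in each variable. The Arzelà–Ascoli argument gives the limits $\Lambda$ and $\Gamma$, with the stated monotonicity.

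The finite-dimensional laws converge by Lindeberg's theorem, because the summands are bounded by $n^{-1/2}$. For tightness, split $[0,K]$ into intervals of length $\gamma$. By Lemma A.1(a), the probability that $X_n$ moves by more than $\eta$ from its initial value on one of these intervals is at most $152(K/\gamma+1)(\gamma^2+o(1))/\eta^4$. This tends to $0$ when $n\to\infty$ and then $\gamma\to0$.

(b) We have $\Lambda(t)=t$ on $[0,b]$, and $\Gamma$ is positive semidefinite, so $X\preceq B$. Put $\xi_i=2e_i+\Delta_i(nb)/\alpha-g_i(nb)\ge0$. Then

$$\sum_i\xi_i\le2\sum_ie_i+n\big(b-\Lambda_n(b)\big)=o(n).$$

Let $\varphi=\sum_ja_j\mathbf 1_{[0,t_j]}$ with all $t_j\le b$. The Cauchy–Schwarz inequality and (Q) give

$$\begin{aligned}\sum_{j,l}a_ja_l\Gamma_n(t_j,t_l)&=\frac1n\sum_i\big[\mathbb E\varphi(T_i/n)\big]^2\le\frac1n\sum_i(q+c\xi_i)\,\mathbb E\big[\varphi(T_i/n)^2\big]\\&\le q\sum_{j,l}a_ja_l\Lambda_n(t_j\wedge t_l)+o(1).\end{aligned}$$

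In the limit, $q(s\wedge t)-\Gamma(s,t)$ is positive semidefinite on $[0,b]$. This means that $\sqrt\theta B\preceq X$. ∎

### 6.2 Proofs for Section 3

We work in the random effects model with $\pi_0\in[0,1)$ and with $q,\theta$ given by (3). By Remark 2.1, the case $\pi_0=0$, where $q=1$ and $\theta=0$, yields Theorem 3.1. Put

$$n=qm,\qquad r_0=\lfloor n\rfloor,\qquad\delta=\lambda/\sqrt n,$$

and define $h$ by $\alpha(\pi_0+\pi_1h)=1-\delta$. Then $\alpha h<1/q$ and $\alpha h\to1/q$. For large $m$ we thus have $h>1$ and $\alpha n\le m/h$. Let $F(x)=\min(hx,1)$.

**Step 1: reduction to a piecewise linear model.** Fix $m$, and choose $h>h_1>\dots>h_m>1$. For the c.d.f.'s $\min(h_ix,1)$ and a budget $\alpha r\le m/h$, the optimal allocation is unique. It fills the first threshold up to $1/h_1$, then the second up to $1/h_2$, and so on.

For small $\eta>0$, let $\varphi_i$ be a smooth probability density supported in $[h_i-\eta,h_i+\eta]\subset(1,\infty)$, and put

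$$F_i(x)=(1-\eta)\int\min(ux,1)\,\varphi_i(u)\,du+\eta(2\sqrt x-x),\qquad x\in[0,1].$$

This family is regular, with $f_i(0^+)=\infty$ and $f_i(1^-)=0$. As $\eta\to0$ it converges uniformly to $(\min(h_ix,1))_i$. By compactness and uniqueness, its optimal allocations converge to those just described.

Now let all $h_i$ tend to $h$, and take a diagonal subsequence along which the finitely many optimal thresholds converge. We obtain regular families converging uniformly to $(F,\dots,F)$. Their optimal matrices converge to a weight matrix $\mathbf W^\infty$ whose thresholds satisfy

$$\Delta_i^\infty(r)=\min\Big\{\frac1h,\Big(\alpha r-\frac{i-1}h\Big)_+\Big\},\qquad r=1,\dots,r_0. \tag{5}$$

The law of $D$ is a continuous function of the numbers $\Delta_i(r)\wedge1$ and $F_i(\Delta_i(r))$. We can therefore choose a regular family for which the laws of $D(\mathbf W^*)$, $D(\mathbf 1)$ and $D(\mathbf w^*(r_0))$ are within total variation $m^{-2}$ of their limits. The powers then differ from their limits by at most $1/m$.

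It remains to study $\mathbf W^\infty$, $\mathbf 1$ and the column $\mathbf w^\infty(r_0)$ when every $F_i$ equals $F$.

**Step 2: means and covariances.** The common function $G=G_i$ is at most $(1-\delta)x/\alpha$, with equality on $[0,1/h]$. So $e_i=0$ and Lemma 6.1(a) applies. For each of the three procedures, the thresholds are at most $1/h$ up to volume $r_0$. Hence

$$\mathbb EN(r)\le(1-\delta)r,\quad\text{with equality for }r\le r_0. \tag{6}$$

We also have $\mathbb EN(r)\le\alpha\pi_0r+\pi_1m=(1-\rho)r+\rho n$. For $t>1$ and $r\ge tn$, this is at most $\{1-\rho(1-1/t)\}r$. Lemma A.1(b) then gives $\mathbb P(R\ge tn)\to0$.

Note that $G(1/h)\to q$, and let $s,t\in(0,1)$. For the two weight vectors, $g_i(nt)\to qt$ uniformly over all but $o(m)$ indices. Thus $\Gamma(s,t)=qst$. For $\mathbf W^\infty$, (5) shows that $g_i(nt)=G(1/h)$ for the first $\alpha hnt+O(1)$ indices, and that $g_i(nt)=0$ for all but $O(1)$ of the others. Thus $\Gamma(s,t)=q(s\wedge t)$.

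Comparing covariances, we can represent the limit process on $(0,1]$ as

$$X(t)=tB(1/t-q)\ \text{ for the two vectors},\qquad X(t)=tB(\theta/t)\ \text{ for }\mathbf W^\infty. \tag{7}$$

**Step 3: limit laws.** By (6), the drift $(\mathbb EN(ns)-ns)/\sqrt n$ is at most $-\lambda s$, and it converges to $-\lambda s$ uniformly on $[0,1]$. Moreover $R/n\le1+o_P(1)$ and $X$ is continuous. For $t\in(0,1)$, it follows that

$$\mathbb P(R\ge tn)\longrightarrow\mathbb P\Big(\max_{t\le s\le1}X(s)/s\ge\lambda\Big).$$

Here we use that the maximum of a Brownian motion on a compact interval has no atom at $\lambda$.

By (7), the limit is $\mathbb P(\tau\le1/t-q)$ for the vectors. It is $\mathbb P(\tau\le\theta/t)$ for $\mathbf W^\infty$ when $\theta>0$. So $R/n$ converges in law to $1/(q+\tau)$ and to $\theta/\tau$, respectively.

The number of true nulls below their thresholds at volume $r$ has mean between $\alpha\pi_0(r\wedge r_0)$ and $\alpha\pi_0r$. Lemma A.1(a) thus gives $D=\rho R+o_P(n)$. Since $\rho n=\pi_1m$ and $D\le m$, Theorem 3.2 follows.

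When $\pi_0=0$, $\tau$ has the law of $\lambda^2/Z^2$, which gives the limit in Theorem 3.1. In this case $\alpha h=1-\delta$. By (5), only $\lceil(1-\delta)r\rceil$ thresholds of $\mathbf W^\infty$ are positive at volume $r$, and this is less than $r$ when $\delta r\ge1$. So $R<1/\delta=\sqrt m/\lambda$ almost surely. With Step 1, this proves Theorem 3.1.

**Step 4: large $\lambda$.** Let $\tau_0$ be the first hitting time of $\lambda$ by $B$. Then $\tau\ge\tau_0$, with equality on the event $\{\tau_0\ge\theta\}$, whose probability tends to one as $\lambda\to\infty$. Since $\lambda^2/\tau_0$ has the law of $Z^2$,

$$\frac{\lambda^2\theta}{\tau}\rightsquigarrow\theta Z^2,\qquad\frac{\lambda^2}{q+\tau}\rightsquigarrow Z^2. \tag{8}$$

Both variables are dominated by $\lambda^2/\tau_0$, so their means converge too. The ratio of the limiting powers in Theorem 3.2 therefore tends to $\theta=1-q$. Fixing a large $\lambda$ proves Corollary 3.3. ∎

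### 6.3 Proof of Theorem 4.1

For $r\ge0$, let $A(r)$ be the maximum of $\sum_{i\in\mathcal H_1}F_i(x_i)$ over nonnegative $x_i$ summing to $\alpha r$. This function is continuous, concave and nondecreasing, with $A(0)=0$ and $A\le m_1$. There is a unique $a$ with $A(a)=a-1/2$, and $1/2\le a\le m_1+1/2$.

*Upper bound for the competitor.* Put $\delta=(1-\alpha)/(2a)$, so that $\delta\le\min\{1/(2a),1-\alpha\}$. By concavity, $A(u)\le(1-\delta)u$ for $u\ge a$. Therefore $A(u)\le a+(1-\delta)u$ for all $u$.

If $\mathbf W$ spends the budget $\alpha u$ on $\mathcal H_1$ at volume $r$, then $u\le r$ and

$$\mathbb EN(r)\le A(u)+\alpha(r-u)\le a+(1-\delta)r .$$

This is at most $(1-\delta/2)r$ for $r\ge\delta^{-2}$, because $\delta^{-2}\ge2a/\delta$. Lemma A.1(b) yields

$$\mathrm{Pow}(\mathbf W)\le\mathbb ER\le281\,\delta^{-2}=1124\,a^2/(1-\alpha)^2. \tag{9}$$

*Lower bound for $\mathbf W^*$.* Suppose that $r=\lfloor a\rfloor\ge1$. By concavity, $\mathbb EN^*(r)=A(r)\ge r-1/2$. Let $Y=N^*(r)-A(r)$ and $v=\mathbb EY^2$. The event $\{Y>-1/2\}$ implies $N^*(r)\ge r$.

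If $v\le1$, Cantelli's inequality gives this event probability at least $1/5$. If $v>1$, then $\mathbb EY^4\le3v^2+v\le4v^2$. The Cauchy–Schwarz and Hölder inequalities give

$$v\,\mathbb P(Y>0)\ge(\mathbb EY_+)^2=\tfrac14(\mathbb E|Y|)^2\ge\frac{v^3}{4\,\mathbb EY^4}\ge\frac v{16}.$$

In both cases $\mathbb P(R^*\ge r)\ge1/16$. All the rejections of $\mathbf W^*$ are correct almost surely, so $a\le1+16\,\mathrm{Pow}(\mathbf W^*)$. This inequality is trivial when $a<1$. Combining it with (9) and $16\sqrt{1124}<540$ proves the theorem. ∎

### 6.4 The main comparison

We return to the random effects model, with a regular family. For $r\ge0$, put

$$A(r)=\pi_1\max\Big\{\sum_iF_i(x_i):x_i\ge0,\ \sum_ix_i=\alpha r\Big\},\qquad M(r)=\alpha\pi_0r+A(r).$$

Both functions are continuous, concave and nondecreasing, and vanish at $0$. For every weight matrix,

$$\mathbb EN(r)\le M(r\wedge m)=\mathbb EN^*(r). \tag{10}$$

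Evaluating at the maximizers that define the $e_i$ gives

$$\sum_ie_i\le\sup_{r\ge0}\{M(r)-r\}. \tag{11}$$

The ratio $M(r)/r$ is nonincreasing, with limit $\alpha\pi_0<1$. There is thus a unique $n>1$ such that

$$M(n)=n-\sqrt n .$$

From now on, $n$ denotes this scale. For $r\ge n$ we have $M(r)\le(1-n^{-1/2})r$. By Lemma A.1(b), every weight matrix satisfies

$$\mathbb P(R\ge Kn)\le(35/K)^2\quad(K\ge1),\qquad\mathbb ER\le71n. \tag{12}$$

Moreover $\rho n-\sqrt n=A(n)\le\pi_1m\le\rho m$, so $n\le(1+o(1))m$ when $n\to\infty$.

Define continuous nondecreasing maps $\psi$ and $\Psi=\psi\circ\psi$ of $[0,1]$ by

$$\psi(\Phi(z))=\Phi\big(\min\{z,\sqrt\theta z\}\big),\qquad\Psi(\Phi(z))=\Phi\big(\min\{z,\theta z\}\big).$$

They satisfy

$$\Psi(p)\ge\min\{p,\tfrac12\},\qquad\Psi(p)\ge\max\{\theta^{1/3},\tfrac12\}\,p=\frac{\kappa(\theta)}{\theta}\,p. \tag{13}$$

Only the factor $\theta^{1/3}$ needs an argument. For $z>0$, we have $z\Phi'(z)\le1/4$ and $\Phi(z)\ge1/2+z\Phi'(z)$. Hence $\Phi'(z)/\Phi(z)\le1/(3z)$, and we integrate this from $\theta z$ to $z$.

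**Proposition 6.2** *Fix $\alpha$. Consider a sequence of regular random effects models, in which $\pi_0$ may vary, such that (Q) holds with fixed constants and $n\to\infty$. For any weight matrices $\mathbf W$:*

*(a) $\liminf\mathrm{Pow}(\mathbf W^*)/n>0$;*

*(b) for every $u>0$ and $\theta'\in(0,\theta)$,*

$$\mathbb P\big(D(\mathbf W^*)\ge\theta'un\big)\ge\Psi\big(\mathbb P(D(\mathbf W)\ge un)\big)-o(1);$$

*(c) $(1+o(1))\,\mathrm{Pow}(\mathbf W^*)\ge\kappa(\theta)\,\mathrm{Pow}(\mathbf W)$.*

**Proof.** Write $D=D(\mathbf W)$ and $D^*=D(\mathbf W^*)$. To prove (a) and (b) we may pass to subsequences, so we assume that $\rho\in[1-\alpha,1]$ converges. Apply Lemma A.1(a) separately to the true and the false nulls. With (12), this gives

$$D^*=\rho R^*+o_P(n),\qquad D\le A(R)+o_P(n). \tag{14}$$

The function

$$d_n(s)=\frac{M(ns)-ns}{\sqrt n}$$

is concave, with $d_n(0)=0$ and $d_n(1)=-1$. Its maximum is attained at some $s_n\in[0,1)$. Along a subsequence, this maximum either tends to infinity or stays bounded.

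**Case 1: $\max d_n\to\infty$.** For fixed $t\in(0,1)$, concavity gives $d_n(t)\ge\min\{t,1-t\}\,d_n(s_n)-1\to\infty$. Eventually $tn\le m$, and $N^*(tn)$ has variance at most $n$. Chebyshev's inequality gives $\mathbb P(R^*\ge tn)\to1$.

For fixed $t>1$, concavity gives $d_n(t)\le-(t-1)d_n(s_n)\to-\infty$. Apply Lemma A.1(b) with $x=tn$ and $\delta=-d_n(t)/(t\sqrt n)$. Since $\delta^2x=d_n(t)^2/t\to\infty$, we get $\mathbb P(R\ge tn)\to0$.

For $t>1$ we also have $A(tn)\le tA(n)\le t\rho n$. So (14) gives $D^*\ge\rho n-o_P(n)$ and $D\le\rho n+o_P(n)$. This proves (a). It also proves (b): if $\theta'u<\lim\rho$ the left-hand side tends to one, and otherwise $u>\lim\rho$ and $\mathbb P(D\ge un)\to0$.

**Case 2: $\max d_n\le H$ for a constant $H$.** By (11), Lemma 6.1 applies to both matrices. Denote the limits by $(\Lambda,X)$ and $(\Lambda^*,X^*)$. By (10), $\Lambda(s)\le\Lambda^*(s)\le s$.

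Concavity gives $d_n(1/2)\ge-1/2$, and eventually $n/2\le m$. So $\Lambda^*(1/2)=1/2$, and Lemma 6.1(b) gives $\mathrm{Var}\,X^*(1/2)\ge\theta/2$. Therefore

$$\liminf\mathbb P(R^*\ge n/2)\ge\mathbb P\big(X^*(1/2)>1/2\big)>0 .$$

With (14), this proves (a).

In this case $A(r)\le\rho r+H\sqrt n$, so $D\le\rho R+o_P(n)$. To prove (b), it suffices to show that for every $t>0$,

$$\mathbb P(R^*\ge\theta tn)\ge\Psi\big(\mathbb P(R\ge tn)\big)-o(1). \tag{15}$$

Indeed, we then choose $t$ such that $\theta'u/\theta<t\lim\rho<u$ and use (14).

Fix $K\ge\max\{1,t\}$ and $\eta>0$, and let $b=\max\{s\in[0,K]:\Lambda(s)=s\}$. If $b<b'\le K$, then $s-\Lambda(s)$ is bounded away from zero on $[b',K]$. Hence

$$\mathbb P(b'n\le R\le Kn)\to0. \tag{16}$$

If $t>b$, (12) and (16) give $\mathbb P(R\ge tn)\le(35/K)^2+o(1)$. Then (15) holds up to an error that vanishes as $K\to\infty$. Assume now that $t\le b$. For a process $Y$, write

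$$P_n(Y,J,x)=\mathbb P\Big(\sup_{s\in J}\{Y(s)+d_n(s)\}>x\Big).$$

*Gaussian approximation for the competitor.* If $R=ns$, then $X_n(s)+d_n(s)\ge0$ by (10). For $s\in[b,b']$, concavity gives

$$d_n(s)\le(s/b)\,d_n(b)\le d_n(b)+H(b'-b)/b .$$

We use (12), (16) and the convergence of $X_n$ to the continuous process $X$, and then let $b'\downarrow b$. The last step is unnecessary if $b=K$. We obtain

$$\mathbb P(R\ge tn)\le P_n(X,[t,b],-\eta)+(35/K)^2+o(1). \tag{17}$$

No convergence of $d_n$ is needed here, because the functionals $x\mapsto\sup_J(x+d_n)$ are all 1-Lipschitz for the uniform norm.

*Comparison with Brownian motion.* Lemma 6.1(b) gives $X\preceq B\preceq X/\sqrt\theta$ on $[t,b]$. By Lemma A.2,

$$P_n(B,[t,b],-\eta)\ge\psi\big(P_n(X,[t,b],-\eta)\big). \tag{18}$$

The supremum of $B+d_n$ on $[t,b]$ is the sum of $B(t)$ and an independent variable. Its density is thus at most $(2\pi t)^{-1/2}$, and

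$$P_n(B,[t,b],\eta)\ge P_n(B,[t,b],-\eta)-2\eta/\sqrt{2\pi t}. \tag{19}$$

*Rescaling.* The processes $\theta B(s)$ and $\sqrt\theta B(\theta s)$ have the same law, and $\theta d_n(s)\le d_n(\theta s)$ by concavity. Therefore

$$P_n(\sqrt\theta B,[\theta t,\theta b],\theta\eta)\ge P_n(B,[t,b],\eta). \tag{20}$$

*Comparison with the optimal matrix.* Since $\Lambda^*(b)=b$, Lemma 6.1(b) gives $\sqrt\theta B\preceq X^*\preceq B$ on $[0,b]$. By Lemma A.2 again,

$$P_n(X^*,[\theta t,\theta b],\theta\eta)\ge\psi\big(P_n(\sqrt\theta B,[\theta t,\theta b],\theta\eta)\big). \tag{21}$$

We have $b=\Lambda(b)\le\liminf m/n$, so eventually $\theta bn\le m$. On $[\theta t,\theta b]$, (10) then gives $N^*(ns)-ns=\sqrt n\,\{X_n^*(s)+d_n(s)\}$. Consequently,

$$\mathbb P(R^*\ge\theta tn)\ge P_n(X^*,[\theta t,\theta b],\theta\eta)-o(1). \tag{22}$$

Combine (17)–(22), using that $\psi$ is nondecreasing and uniformly continuous. Letting $\eta\to0$ and $K\to\infty$ proves (15), and hence (b).

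**Proof of (c).** Integrate (b) over $u\in(0,K]$ by dominated convergence, and use (13) and (12):

$$\begin{aligned}\frac{\mathrm{Pow}(\mathbf W^*)}n&\ge\theta'\int_0^K\mathbb P(D^*\ge\theta'un)\,du\\&\ge\frac{\theta'}\theta\,\kappa(\theta)\Big(\frac{\mathrm{Pow}(\mathbf W)}n-\frac{35^2}K\Big)-o(1).\end{aligned}$$

The ratio $\mathrm{Pow}(\mathbf W)/n$ is bounded. Letting $K\to\infty$ and $\theta'\uparrow\theta$ gives $\mathrm{Pow}(\mathbf W^*)\ge\kappa(\theta)\mathrm{Pow}(\mathbf W)-o(n)$. We conclude by (a). ∎

### 6.5 Proofs of Theorems 4.2 and 4.3

**Proof of Theorem 4.2.** The bound $G_i(x)\le\pi_0x+\pi_1$ can be rewritten as

$$G_i(x)-\frac{\pi_1}{\rho}\le\frac{\alpha\pi_0}{\rho}\Big(\frac x\alpha-G_i(x)\Big).$$

So (Q) holds with $q$ given by (3) and $c=\alpha/(1-\alpha)$.

Suppose that (i) fails. Then there is a sequence along which $(1-C)\mathrm{Pow}(\mathbf W)-\mathrm{Pow}(\mathbf W^*)\to\infty$. By (12), $n\to\infty$. This contradicts Proposition 6.2(c), because $1-C<\kappa(\theta)$.

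For (ii), (12) again gives $n\to\infty$. By (12) and Proposition 6.2(a), we may assume that $k/n\to u_0\in(0,\infty)$. Choose $u<u_0$ and $\theta''<\theta$ such that $\theta''u>\theta'u_0$. Proposition 6.2(b), applied to $u$ and $\theta''$, gives the inequality by (13).

Now let $\theta'>\theta$. Take the example of Theorem 3.2, and choose $t$ such that $k\sim\pi_1m/\lambda^2$. Let $m\to\infty$ and then $\lambda\to\infty$. By (8),

$$\mathbb P(D(\mathbf 1)\ge k)\to\mathbb P(Z^2\ge1)<\tfrac12,\qquad\mathbb P(D(\mathbf W^*)\ge\theta'k)\to\mathbb P(Z^2\ge\theta'/\theta).$$

The second limit is strictly smaller than the first, so the inequality fails for a large fixed $\lambda$. ∎

**Proof of Theorem 4.3.** We claim that for every $q\in(0,1)$, condition (Q) holds for some $c=c(\alpha,q)$, simultaneously for all Gaussian means and all $\pi_0$.

Otherwise, there are Gaussian mixtures $G^{(j)}$, with constants $e^{(j)}$, and points $x_j$ such that

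$$G^{(j)}(x_j)>q+j\,\{2e^{(j)}+x_j/\alpha-G^{(j)}(x_j)\}.$$

The term in braces lies between $e^{(j)}$ and $1/j$. Hence $e^{(j)}\to0$ and $x_j/\alpha-G^{(j)}(x_j)\to0$. Along a subsequence, $x_j\to x\in[\alpha q,\alpha]$, the means converge in $[0,\infty]$, and $\pi_1$ converges in $[0,1]$.

The functions $G^{(j)}$ then converge locally uniformly on $(0,1)$ to a nonnegative concave function $G$. It satisfies $G(y)\le y/\alpha$, with equality at $x$. By concavity, $G(y)=y/\alpha$ on $(0,x]$. But $G$ is either the identity, or strictly concave, or affine with $G(0^+)>0$. Each case is a contradiction, which proves the claim.

Given $C$, choose $q$ so small that $\kappa(1-q)>1-C$. Proposition 6.2 allows $\pi_0$ to vary, so the argument used for Theorem 4.2(i) gives an $\varepsilon$ depending only on $\alpha$ and $C$. ∎

## Appendix

## A Technical lemmas

**Lemma A.1** *Let $N(r)=\sum_i\mathbf 1\{T_i\le r\}$, where the finitely many $T_i\in(0,\infty]$ are independent. Put $\overline N=N-\mathbb EN$ and $R=\max\{r\ge0:N(r)\ge r\}$.*

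*(a) If $r_1\le r_2$ and $v=\mathbb E[N(r_2)-N(r_1)]$, then*

$$\mathbb E\sup_{r_1\le r\le r_2}|\overline N(r)-\overline N(r_1)|^4\le152\,(v+v^2).$$

*(b) Let $x\ge1$ and $\delta\in(0,1]$. If $\mathbb EN(r)\le(1-\delta)r$ for all $r\ge x$, then*

$$\mathbb P(R\ge x)\le\Big(\frac{35}{\delta^2x}\Big)^2,\qquad\mathbb ER\le x+\frac{70}{\delta^2}.$$

**Proof.** (a) By symmetrization [11, Lemma 2.3.1], the expectation is at most $16\,\mathbb E\sup_r|\sum_i\epsilon_i\mathbf 1\{r_1<T_i\le r\}|^4$, with independent random signs $\epsilon_i$. Given the $T_i$, the supremum is bounded by the maximum modulus of a simple random walk with $L=N(r_2)-N(r_1)$ steps. Doob's inequality bounds its fourth moment by $(4/3)^4\cdot3L^2$. Finally, $\mathbb EL^2\le v+v^2$.

(b) If $2^jx\le R<2^{j+1}x$, then $\overline N(R)\ge\delta2^jx$. Apply (a) on $[0,2^{j+1}x]$, where $v+v^2\le6\cdot4^jx^2$. This event has probability at most $912\cdot4^{-j}/(\delta^4x^2)$. Summing over $j\ge0$ gives the first bound, since $1216\le35^2$. This bound also holds for every larger $x$, and integration gives the second. ∎

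The next lemma rests on Ehrhard's inequality [4]. It states that, for the standard Gaussian measure $\gamma$ on $\mathbb R^k$, nonempty closed convex sets $S,S'$ of positive measure and $a\in[0,1]$,

$$\Phi^{-1}\big(\gamma(aS+(1-a)S')\big)\ge a\,\Phi^{-1}(\gamma(S))+(1-a)\,\Phi^{-1}(\gamma(S')).$$

The comparison for convex sets of probability at least $1/2$ is due to Fogarty [5], who also uses the concavity of the function $U$ below. Paouris and Valettas [7] use Ehrhard's inequality in a related way. We need smaller probabilities as well, so we give a proof.

**Lemma A.2** *Let $\theta\in(0,1)$, and let $X,X'$ be continuous centered Gaussian processes on a compact interval $J$. Assume that $X$ has nondegenerate finite-dimensional laws and that $X\preceq X'\preceq X/\sqrt\theta$. Then, for every continuous function $d$,*

$$\mathbb P\Big(\sup_J(X'+d)>0\Big)\ge\psi\Big(\mathbb P\Big(\sup_J(X+d)>0\Big)\Big).$$

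**Proof.** By continuity and monotone convergence, it suffices to treat a finite grid. After a linear change of coordinates, $X$ is standard Gaussian in $\mathbb R^k$. The event in question is then the complement of a closed convex set $S$ with $0<\gamma(S)<1$. We can write $X'=X+Y$ in law, where $Y$ is an independent centered Gaussian vector with covariance at most $(\theta^{-1}-1)\,\mathrm{Id}$.

The function $U(y)=\Phi^{-1}(\gamma(S-y))$ is finite, and it is concave by Ehrhard's inequality. It is 1-Lipschitz by the Neyman–Pearson lemma for two Gaussian shifts. Writing $U(0)=-z$, we thus have $U(y)\le-z+\langle v,y\rangle$ for some $v$ with $|v|\le1$.

Put $\sigma^2=1+\mathrm{Var}\langle v,Y\rangle\in[1,\theta^{-1}]$. Then

$$\mathbb P(X'\in S)=\mathbb E\,\Phi(U(Y))\le\mathbb E\,\Phi(-z+\langle v,Y\rangle)=\Phi(-z/\sigma).$$

Therefore $\mathbb P(X'\notin S)\ge\Phi(\min\{z,\sqrt\theta z\})$, while $\mathbb P(X\notin S)=\Phi(z)$. ∎
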